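# Exact Rates and Sharp Conditions for the Asymptotic Equivalence of Concomitant and Kernel Regression Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compare Yang's regression estimate, based on the concomitants of order statistics, with the Nadaraya–Watson estimate that uses the true distribution function of the covariate. The bandwidth $h$ is regularly varying, and the kernel is compactly supported and piecewise smooth. Under local smoothness and conditional moment assumptions, we give necessary and sufficient tail conditions for the two estimates to be uniformly equivalent on interior intervals. We also find the exact rate and constant, in probability, of their maximal difference (for kernels with jumps, when $nh^5=o(\log n)$). This corrects and sharpens a result of Johnston (1979).

*Key Words and Phrases:* Concomitants, nearest neighbor regression, Bahadur–Kiefer theorem, law of the logarithm, heavy tails, confidence bands.

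## 1. Introduction.

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ has a continuous distribution function $F$, and let $F_n$ be its empirical counterpart. Yang (1977) estimated $m(u)=E[Y\mid X=u]$ by a moving weighted average of the concomitants of the ordered $X_i$, namely

$$M_n(u)=\frac1k\sum_{i=1}^n Y_i\,K\Big(\frac{F_n(X_i)-F_n(u)}{h}\Big),\qquad h=h_n,\quad k=nh .$$

Let $M_n^{**}$ be the same statistic with $F$ in place of $F_n$. Johnston (1979, Lemma 2.1) asserted that

$$(k\log n)^{1/2}\sup_{a\le u\le b}|M_n(u)-M_n^{**}(u)|\xrightarrow{P}0, \tag{1.1}$$

and deduced a double exponential limit and a confidence band for $M_n$. He assumed that $K$ has three derivatives, that $nh^3/\log n\to\infty$, and that $Y$ satisfies a tail condition. For $h=n^{-1/4}$ that condition forces all moments of order below 5 to be finite.

Relation (1.1) is false. If $Y\equiv1$, then $M_n$ is a Riemann sum, equal to $1+O(1/k)$, while $M_n^{**}$ is a density estimate with fluctuations of order $k^{-1/2}$. The step that fails is Johnston's (2.2), whose proof is omitted there. The statistic to which $M_n$ is close is the ratio

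$$W_n(u)=\frac{M_n^{**}(u)}{f_n(u)},\qquad f_n(u)=\frac1k\sum_{i=1}^nK\Big(\frac{F(X_i)-F(u)}h\Big),$$

where $1/0$ is read as $0$.

This paper determines how close. Put $\Delta_n=\sup_{[a,b]}|M_n-W_n|$, where $0<F(a)<F(b)<1$, and consider the corrected relation

$$(k\log n)^{1/2}\,\Delta_n\xrightarrow{P}0 . \tag{1.2}$$

Let $h$ be regularly varying of index $-\delta$. Under the kernel, smoothness and conditional moment assumptions of Section 2, we prove the following.

1. For continuous kernels and every $\delta\in(0,1)$, (1.2) holds on all such intervals if and only if $nP(|Y|>k/\sqrt{\log n},\ a\le X\le b)\to0$ for all of them. Infinite variance is allowed. For $h=n^{-1/4}$, any moment of order above $4/3$ is enough.

2. With a bounded conditional moment of order above 2, and under a tail condition that is again necessary, $\Delta_n$ is asymptotic in probability to an explicit sequence. For continuous kernels and nonconstant $m$, its order is $(\log n)/k+h\sqrt{(\log n)/k}$. For kernels with jumps and $nh^5=o(\log n)$, its order is $((\log n)/k)^{3/4}$.

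3. For bounded $Y$ and $k/\log n\to\infty$, (1.2) holds exactly when $k/\log^3n\to\infty$ if $K$ is continuous, and exactly when $k/\log^5n\to\infty$ if $K$ has jumps.

Section 3 gives the corrected double exponential limit for continuous kernels.

Stute (1984) proved pointwise normality of $M_n$ for smooth kernels when $EY^2<\infty$ and $nh^3\to\infty$. His limit involves $\operatorname{Var}(Y\mid X=u)$ where Johnston's has $E[Y^2\mid X=u]$, so the need for a correction is implicit in his work. Bjerve, Doksum and Yandell (1985) gave uniform confidence bounds for the simple moving average. Song (2014) obtained Bahadur representations for linear functionals of estimates of Yang's type. Liu and Wu (2010) proved a double exponential limit for the Nadaraya–Watson estimate in a location–scale time series model, with error moments of order greater than $2/(1-\delta)$. We know of no earlier exact rate for $\Delta_n$, or necessary condition for (1.2).

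Result 2 is an analogue of Kiefer's (1970) theorem on the remainder in Bahadur's representation of quantiles. We obtain the constants by maximizing over a limit ball of local increments. That method, and the Poissonization in Lemma A3, come from Deheuvels and Mason (1992a, 1992b). The tail conditions reflect the effect of a single large observation, studied for increments of random walks by Mikosch and Račkauskas (2010). To reach them we avoid Taylor expansion of $K$. Every convex combination of $F$ and $F_n$ is monotone, and this permits summation by parts along the order statistics.

## 2. Asymptotic Equivalence of $M_n$ and $W_n$.

This section states the main results; the proofs are in the Appendix.

Put $U=F(X)$ and $U_i=F(X_i)$, and let $G_n$ be the empirical distribution function of the $U_i$. Almost surely $F_n=G_n\circ F$, so we regard all estimates as functions of $t=F(u)$. Write

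$$g(t)=E[Y\mid U=t],\qquad \sigma^2(t)=\operatorname{Var}(Y\mid U=t),\qquad L=\log(1/h),\qquad \eta=(2L/k)^{1/2}.$$

The letter $I$ denotes a nondegenerate compact subinterval of $(0,1)$. We put $\Delta_n(I)=\sup_I|M_n-W_n|$ and $\sigma_I=\sup_I\sigma$. "Locally" means on every such $I$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[-1,1]$.

The following assumptions hold throughout.

**(i)** $E[\,|Y|\mid U=t]$ is locally bounded.

**(ii)** $h$ is regularly varying of index $-\delta$. Either $0<\delta<1$, or else $\delta=1$, $k/\log n\to\infty$ and $Y$ is bounded.

**(iii)** $K$ vanishes outside $[-1,1]$, $\int K=1$, $K(0)\ne0$, and
$$K=K_0+\sum_\nu c_\nu H_\nu .$$
Here $K_0$ is absolutely continuous on $\mathbb R$, with a derivative of bounded variation. The sum is finite and possibly empty, and $c_\nu\ne0$. Each $H_\nu(z)$ is $1(z>\zeta_\nu)$ or $1(z\ge\zeta_\nu)$, with distinct nonzero $\zeta_\nu\in[-1,1]$.

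The triangular, Epanechnikov and uniform kernels all satisfy (iii). We say that $\mathrm{Tail}(b_n)$ holds if

$$nP(|Y|>b_n,\ U\in I)\to0\quad\text{for every } I .$$

**Theorem 2.1.** *Let $K$ be continuous, $\delta<1$, and $g$ locally Hölder continuous. If $\delta\ge1/2$, assume also that $E[\,|Y|^{1+\gamma}\mid U=t]$ is locally bounded for some $\gamma>0$. Then (1.2) holds for every $I$ if and only if $\mathrm{Tail}(k/\sqrt{\log n})$ holds.*

For exact rates we need a further assumption.

**(S)** $E[\,|Y|^{2+\gamma}\mid U=t]$ is locally bounded for some $\gamma>0$. On $(0,1)$, $\sigma$ is positive and continuous, and $g$ is continuously differentiable.

For continuous $K$, define a bounded operator on $L^2[-1,1]$ by

$$(T\varphi)(z)=K'(z)\int_0^z\varphi+K(z)\int_{-1}^1K\varphi .$$

With $\iota(z)=z$, put

$$\Phi_n(t,\varphi,\chi)=\big\langle T\varphi,\ \eta^2\sigma(t)\chi+h\eta\,g'(t)\iota\big\rangle,$$

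$$\rho_n(I)=\sup\big\{|\Phi_n(t,\varphi,\chi)|:\ t\in I,\ \|\varphi\|^2+\|\chi\|^2\le1\big\},\qquad r_n=\eta^2+h\eta .$$

**Theorem 2.2.** *Let $K$ be continuous and assume (S). Then*

$$\Delta_n(I)=\rho_n(I)+o_p(r_n)\quad\text{for every } I \tag{2.1}$$

*if and only if $\mathrm{Tail}(k^{3/2}r_n)$ holds.*

The form of $\rho_n$ changes at $nh^3\asymp\log n$. If $nh^3/\log n\to0$, then $h=o(\eta)$, and (2.1) reads

$$\frac{k}{\log(1/h)}\,\Delta_n(I)\xrightarrow{P}\sigma_I\,\|T\|_{\rm op}. \tag{2.2}$$

If $nh^3/\log n\to\infty$, it reads

$$\frac1h\Big(\frac{k}{2\log(1/h)}\Big)^{1/2}\Delta_n(I)\xrightarrow{P}\|T^*\iota\|\,\max_I|g'| . \tag{2.3}$$

Both kernel constants are positive. Indeed, with $\mu=\int zK(z)\,dz$, integration by parts gives
$$(T^*\iota)(z)=(\mu-z)K(z)+\int_{-1}^zK-1(z>0),$$
which has a jump at $0$.

For a kernel with jumps, put

$$\psi(z)=\sum_\nu c_\nu^2\,1(z\text{ lies between }0\text{ and }\zeta_\nu),\qquad r_n^*=\Big(\frac{\log(n/h)}{3k}\Big)^{3/4}.$$

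**Theorem 2.3.** *Let $K$ have at least one jump and assume (S).*

*(a) If $\delta<1$, then (1.2) holds for every $I$ if and only if $\mathrm{Tail}(\sqrt{k/\log n})$ holds.*

*(b) If $nh^5=o(\log n)$, then*

$$\Delta_n(I)/r_n^*\xrightarrow{P}(2\|\psi\|)^{1/2}\sigma_I\quad\text{for every } I \tag{2.4}$$

*if and only if $\mathrm{Tail}(kr_n^*)$ holds.*

For the uniform kernel the limit in (2.4) is $2^{-1/4}\sigma_I$.

**Corollary 2.4.** *Let $Y$ be bounded and assume (S). For continuous $K$, (1.2) holds if and only if $k/\log^3n\to\infty$. For $K$ with jumps, it holds if and only if $k/\log^5n\to\infty$.*

For $\delta<1$ this follows from Theorems 2.1 and 2.3(a). For $\delta=1$ it follows from (2.2) and (2.4).

## 3. Applications.

We first show that the failure of (1.1) is general. Assume the hypotheses and the tail condition of Theorem 2.1, and fix $t$. Split $Y$ at $|Y|=b_n=k/\sqrt{\log n}$. The contribution of the lower part to $M_n^{**}(t)$ has variance $O(b_n/k)$, by (i). That of the upper part has $L^1$ norm $o(b_n/k)$, by (A.6) below. Hence $M_n^{**}(t)$ and $W_n(t)$ tend to $g(t)$ in probability. When $f_n\neq0$ we have $M_n^{**}-W_n=W_n(f_n-1)$, so Theorem 2.1 and the central limit theorem give

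$$k^{1/2}[M_n^{**}(t)-M_n(t)]\xrightarrow{\mathcal L}N\big(0,\ g(t)^2\|K\|^2\big).$$

Thus (1.1) fails on every interval on which $g$ is not identically zero.

We next correct the limit law for the maximal deviation. Put

$$\ell_n=\big(2\log(|I|/h)\big)^{1/2},\qquad d_n=\ell_n+\ell_n^{-1}\log\frac{\|K'\|}{2\pi\|K\|}.$$

**Theorem 3.1.** *Let $K$ be continuous with $\int zK(z)\,dz=0$, and let $\delta<1$ and $nh^5\log n\to0$. Assume (S), with $g'$ locally Lipschitz and $\sigma$ locally Hölder continuous. Then*

$$P\Big\{\ell_n\Big[\sup_{t\in I}\frac{k^{1/2}|M_n(t)-g(t)|}{\sigma(t)\|K\|}-d_n\Big]\le x\Big\}\to e^{-2e^{-x}} \tag{3.1}$$

*for all $x$ and $I$ if and only if $\mathrm{Tail}(\sqrt{k\log n})$ holds. In that case (3.1) also holds for $W_n$.*

Under these conditions, a band for $m$ on $[a,b]$ with asymptotic level $1-\alpha$ is

$$M_n(u)\pm k^{-1/2}\sigma(F(u))\,\|K\|\Big[d_n+\frac{\log2-\log|\log(1-\alpha)|}{\ell_n}\Big],\qquad I=[F(a),F(b)].$$

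The conditional standard deviation may be replaced by any estimate with uniform relative error $o_p(1/\log n)$, and $|I|$ by $F_n(b)-F_n(a)$.

## APPENDIX

### Preliminaries.

Fix $I$, and a compact interval $J\subset(0,1)$ containing $I$ in its interior. Write $\|\cdot\|_I$ for the supremum norm on $I$. Write $P_U,E_U$ for conditioning on the design $U_1,\dots,U_n$. A *run* is a set of indices that are consecutive when the sample is ordered by the $U_i$.

Throughout, $n$ is large. Positive constants $C,c$ do not depend on $n$, on $t$, or on the integer $N$ introduced later. Note that $L\sim\delta\log n$ and $\eta\to0$.

Define

$$A_t(z)=\frac{G_n(t+hz)-G_n(t)}h-z,\qquad z_i=\frac{U_i-t}h,\qquad x_i=A_t(z_i),$$

$$D_i(t)=K(z_i+x_i)-K(z_i)/f_n(t).$$

For a function $\xi$ of $(U,Y)$, put

$$M_n[\xi]=k^{-1}\sum_i K(z_i+x_i)\xi_i,\qquad R[\xi]=k^{-1}\sum_i D_i\xi_i .$$

Then $M_n-W_n=R[Y]$.

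Apply Bernstein's inequality to the intervals with endpoints in $n^{-1}\mathbb Z$. This gives a design event $\Omega_n$, with $P(\Omega_n)\to1$, on which the $U_i$ are distinct and every interval $\Lambda\subset[0,1]$ satisfies

$$\big|\#\{i:U_i\in\Lambda\}-n|\Lambda|\big|\le C\big(\sqrt{n|\Lambda|L}+L\big).$$

All pathwise estimates below are made on $\Omega_n$. For $t$ within $h$ of $I$,

$$\sup_{|z|\le3}|A_t(z)|\le C\eta,\qquad |f_n(t)-1|=\Big|\int K\,dA_t\Big|\le C\sup_{|z|\le2}|A_t(z)| . \tag{A.1}$$

Write $D_i=D_i^c+D_i^d$, and correspondingly $R=R^c+R^d$, where

$$D_i^c=x_i\int_0^1K_0'(z_i+sx_i)\,ds+K(z_i)\Big(1-\frac1{f_n(t)}\Big),\qquad D_i^d=\sum_\nu c_\nu[H_\nu(z_i+x_i)-H_\nu(z_i)] . \tag{A.2}$$

Since $z+A_t(z)$ is nondecreasing, (A.1) shows that $D_i^c$, $D_i^d$ and $K(z_i+x_i)$ vanish for $|z_i|>2$. It also gives $|D_i^c|\le C\eta$.

The $\nu$-th bracket in (A.2) is, up to sign, the indicator of a run $B_\nu(t)$. The end ranks of this run are, to within $O(1)$, $nG_n(t)+k\zeta_\nu$ and $nG_n(t+h\zeta_\nu)$. Thus

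$$\#B_\nu(t)=k|A_t(\zeta_\nu)|+O(1),\qquad |z_i-\zeta_\nu|\le C\eta\quad\text{for } i\in B_\nu(t). \tag{A.3}$$

Also $k^{-1}\sum_i D_i=k^{-1}\sum_{l\in\mathbb Z}K(l/k)-1$. Hence, with $\omega_g$ the modulus of continuity of $g$ on $J$,

$$\sum_i D_i=O(1),\qquad \sum_i|D_i|\le Ck\eta,\qquad \|R[g]\|_I\le C\big(k^{-1}+\eta\,\omega_g(2h)\big). \tag{A.4}$$

For a level $0\le\tau=\tau_n\le n$, write $Y=g(U)+e+\hat e$ on $\{U\in J\}$. Here $e$ and $\hat e$ are $Y1(|Y|\le\tau)$ and $Y1(|Y|>\tau)$, each centered given $U$. Set $e=\hat e=0$ on $\{U\notin J\}$.

Under (S), apply Bernstein's inequality conditionally to a design-measurable family of at most $n^5$ weight vectors $w$. With probability tending to one, all of them satisfy

$$\Big|\sum_i w_ie_i\Big|\le C\Big[\Big(L\sum_i w_i^2\Big)^{1/2}+L\tau\max_i|w_i|\Big]. \tag{A.5}$$

The weights $D^c(t)$ and $D^d(t)$, and the weights $D(t)-\bar D(t)$ used later, are Lipschitz in $t$ with constant $C/h$ between $O(n)$ break points. Take the break points and a net of mesh $n^{-4}$ in each piece. Then (A.5) holds for these weights uniformly in $t\in I$, up to an added $O(1/n)$.

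Finally, let $b_n$ be regularly varying of index $\beta\in(0,1)$, and suppose $nP(|Y|>b_n,\,U\in J)\to0$. Then
$$P(|Y|>y,\ U\in J)=o(1/b^{\leftarrow}(y)),\qquad b^{\leftarrow}(y)=\max\{n:b_n\le y\}.$$
The function $b^{\leftarrow}$ is regularly varying of index $1/\beta$, and $b^{\leftarrow}(b_n)\sim n$. So the tail condition is unchanged when $b_n$ is multiplied by a positive constant. For $q>1/\beta$, Karamata's theorem gives

$$nE\big[|Y|^q;\,|Y|\le b_n,\,U\in J\big]=o(b_n^q),\qquad nE\big[|Y|;\,|Y|>b_n,\,U\in J\big]=o(b_n). \tag{A.6}$$

The first lemma controls the large observations.

**Lemma A1.** *Let $\delta<1$, let $b_n$ be regularly varying of index $\beta\in(0,1)$, and assume $\mathrm{Tail}(b_n)$. Let $\tau\le b_n$ and*
$$v_n=\sup_{t\in J}E[Y^21(\tau<|Y|\le b_n)\mid U=t].$$
*Then for every $\epsilon>0$,*

$$\begin{aligned}
k\|R^c[\hat e]\|_I&=o_p(k^{-1/2}b_n)+O_p(n^\epsilon v_n^{1/2}),\\
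k\|R^d[\hat e]\|_I&=o_p(b_n)+O_p(n^\epsilon k^{1/4}v_n^{1/2}),\\
k\|M_n[\hat e]\|_I&=o_p(b_n)+O_p(n^\epsilon k^{1/2}v_n^{1/2}).
\end{aligned}$$

*If $\beta>1/2$, the $O_p$ terms may be omitted.*

**Proof.** Let $\xi$ be centered given $U$, vanish for $U\notin J$, and have conditional variance at most $v\le\infty$. Put $\mu_q=(nE|\xi|^q)^{1/q}$.

For a design-measurable run $B$ and design-measurable weights $|w_i|\le1$, let $\Sigma_B(w)$ be the largest value of $|\sum w_i\xi_i|$ over the runs contained in $B$. For $q>2$, the inequalities of Doob and Rosenthal give

$$E_U\Sigma_B(w)^q\le C\Big[\sum_{i\in B}E_U|\xi_i|^q+(v\,\#B)^{q/2}\Big]. \tag{A.7}$$

For $q=1$ and $q=2$ this holds without the last term, by the triangle inequality and Doob's inequality respectively. For these two values of $q$, the terms involving $v$ are absent from all the bounds below.

Cut the ordered sample into runs of length $\lceil Ck\eta\rceil$, so that each $B_\nu(t)$ meets at most two of them. Summing (A.7) over these runs yields

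$$k\|R^d[\xi]\|_I=O_p\big(\mu_q+n^{1/q}(k\eta v)^{1/2}\big).$$

Summation by parts, with runs of length $\lceil 2k\rceil+1$, gives in the same way
$$k\|M_n[\xi]\|_I=O_p\big(\mu_q+n^{1/q}(kv)^{1/2}\big).$$

For $R^c$, consider those $j$ for which $[jh,(j+1)h]$ meets $I$, and put

$$B^j=\{i:|U_i-jh|\le3h\},\qquad \Gamma_j=\sup_{|z|\le3}|A_{jh}(z)|,\qquad w_i^j=A_{jh}(U_i/h-j)/\Gamma_j .$$

Let $t\in[jh,(j+1)h]$. Then $x_i=\Gamma_jw_i^j-A_{jh}(t/h-j)$, and $|1-1/f_n(t)|\le C\Gamma_j$.

For $0\le s\le1$, the quantity $z_i+sx_i=(1-s)z_i+s(z_i+x_i)$ increases with $U_i$. So, along the ordered sample, both $\int_0^1K_0'(z_i+sx_i)\,ds$ and $K(z_i)$ have supremum and total variation at most $C$. Summation by parts in (A.2) now gives a bound free of $t$:

$$k|R^c[\xi](t)|\le C\Gamma_j\big[\Sigma_{B^j}(w^j)+\Sigma_{B^j}(1)\big].$$

Given their number, the design points in the window are independent and uniform on it. The Dvoretzky–Kiefer–Wolfowitz inequality and binomial moment bounds therefore give $E\Gamma_j^q\le Ck^{-q/2}$. Moving one point changes $\Gamma_j$ by $O(1/k)$, so also $E[\Gamma_j^q\mid U_i]\le Ck^{-q/2}$. Each index lies in at most seven of the $B^j$, whence

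$$E\sum_j\Gamma_j^q\sum_{i\in B^j}E_U|\xi_i|^q\le Ck^{-q/2}\mu_q^q .$$

On $\Omega_n$ we have $\Gamma_j^2\,\#B^j\le CL$. Summing (A.7) over $j$, we obtain

$$k\|R^c[\xi]\|_I=O_p\big(k^{-1/2}\mu_q+n^{1/q}(Lv)^{1/2}\big).$$

Now split $\hat e$ at $|Y|=b_n$ into two conditionally centered parts. For the upper part use $q=1$. For the lower part use $v=v_n$ and $q>\max(2,1/\beta,1/\epsilon)$, or $q=2$ if $\beta>1/2$. In each case $\mu_q=o(b_n)$ by (A.6). □

The second lemma supplies the necessity of every tail condition.

**Lemma A2.** *Let $b_n\to\infty$, and suppose that one of the following holds:*

*(a) $K$ is continuous and $P(\Delta_n(J)>k^{-3/2}b_n)\to0$;*

*(b) $K$ has a jump and $P(\Delta_n(J)>k^{-1}b_n)\to0$;*

*(c) $P(\|M_n-g\|_J>k^{-1}b_n)\to0$.*

*Then $nP(|Y|>Cb_n,\ U\in I)\to0$ for some $C$.*

**Proof.** In the three cases, let $w_i$ be the supremum over $t\in J$ of $k^{1/2}|D_i(t)|$, $|D_i(t)|$ and $|K(z_i+x_i)|$ respectively. We claim that

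$$P(w_1>c\mid U_1=s)\ge c\qquad\text{for all } s\in I. \tag{A.8}$$

In case (c), take $t=s$ and use $K(0)\ne0$. In case (a), $D_1(s)=K(0)(1-1/f_n(s))$, and $k^{1/2}(f_n(s)-1)$ is asymptotically $N(0,\|K\|^2)$.

In case (b), choose $t$ so that $z_1=\zeta_1+k^{-1/2}$. Then $k^{1/2}x_1$ is asymptotically $N(0,|\zeta_1|)$, and $f_n(t)\to1$ in probability. The event $z_1+x_1<\zeta_1$ thus has probability bounded away from zero, and on it $D_1(t)=-c_1+o_p(1)$. None of these conditional laws depends on $s\in I$, so (A.8) follows.

Given the design, let the $Y_i'$ be independent copies of the $Y_i$. Lévy's inequality states that independent symmetric random vectors satisfy
$$P\big(\max_i\|\xi_i\|>x\big)\le2P\Big(\Big\|\sum_i\xi_i\Big\|>x\Big)$$
in any norm (Ledoux and Talagrand (1991), Proposition 2.3). Applied conditionally, with the supremum norm on $J$, it gives

$$\pi_n:=P\big(\max_iw_i|Y_i-Y_i'|>2b_n\big)\to0 .$$

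Let $p_n=P(U_1\in I,\ |Y_1-Y_1'|>2b_n/c)$, which tends to zero. By (A.8) and Bonferroni's inequality,
$$\pi_n\ge c\,n'p_n-(n'p_n)^2\qquad\text{for every } n'\le n .$$
If $np_n\not\to0$, then along a subsequence we can choose $n'$ so that $n'p_n$ has a limit in $(0,c)$. This contradicts $\pi_n\to0$. So $np_n\to0$.

By (i), $P(|Y'|\le C\mid U)\ge1/2$ on $\{U\in I\}$. Hence $P(|Y|>2b_n/c+C,\ U\in I)\le2p_n$. □

For the third lemma, and for the proofs of Theorems 2.2 and 2.3, assume (S) and fix $\tau$ as follows. If $\delta<1$, take $\tau=k^{1/8}$, so that $v_n=O(k^{-\gamma/8})$. If $\delta=1$, take for $\tau\ge1$ a bound on $|Y|$, so that $\hat e=0$. In both cases

$$\tau^2\eta\to0,\qquad E[e^2\mid U=t]\to\sigma^2(t)\quad\text{uniformly on }J .$$

Fix an integer $N$. Put $t_j=jh/N$, and $\Lambda_l=((l-1)/N,\,l/N]$ for $-N<l\le N$. Let $\mathcal H_N$ be the space of functions that are constant on each $\Lambda_l$ and zero elsewhere, and let $\Pi$ be the orthogonal projection onto it. For $t_j$ within $h$ of $I$, define $V_j=(\varphi_j,\chi_j)\in\mathcal H_N^2$ by its values on $\Lambda_l$:

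$$\varphi_j=\frac N{k\eta}\Big(\#\{i:U_i\in t_j+h\Lambda_l\}-\frac kN\Big),\qquad \chi_j=\frac N{k\eta\,\sigma(t_j)}\sum_{U_i\in t_j+h\Lambda_l}e_i .$$

Pairs are normed by $\|(\varphi,\chi)\|^2=\|\varphi\|^2+\|\chi\|^2$.

The function $y\mapsto\eta\int_0^y\varphi_j$ interpolates $A_{t_j}$ linearly at the points $l/N$. On $\Omega_n$, for $n\ge n_0(N)$, the increments of $A_{t_j}$ over distances at most $4/N$ are bounded by $C\eta N^{-1/2}$. Therefore

$$\Big|A_t(z)-\eta\int_0^y\varphi_j\Big|\le C\eta N^{-1/2}\qquad(t_j\le t<t_{j+1},\ |y|\le1,\ |z-y|\le2/N). \tag{A.9}$$

**Lemma A3.** *(a) $\max_j\|V_j\|\le1+o_p(1)$.*

*(b) Let $V\in\mathcal H_N^2$ with $0<\|V\|<1$, let $\epsilon>0$, and let $I'\subset I$ be a nondegenerate interval. With probability tending to one, at least $e^{L(1-\|V\|^2)}$ multiples $j$ of $6N$ satisfy $t_j\in I'$ and $\|V_j-V\|<\epsilon$.*

**Proof.** For any fixed $V=(\varphi,\chi)\in\mathcal H_N^2$, we have $2L\langle V,V_j\rangle=\sum_i\xi_i-nE\xi$, where

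$$\xi=\eta\,[\varphi(y)+\chi(y)e/\sigma(t_j)],\qquad y=(U-t_j)/h .$$

Here $\sup|\xi|\to0$ and $nE\xi^2=2L(\|V\|^2+o(1))$, uniformly in $j$. If the sample size is replaced by an independent Poisson variable of mean $n$, then

$$\log Ee^{2L\langle V,V_j\rangle}=nE(e^\xi-1-\xi)=L(\|V\|^2+o(1)). \tag{A.10}$$

For fixed sample size the left side is no larger, because $\log x\le x-1$. So for unit $V$ and fixed $x>0$,
$$P(\langle V,V_j\rangle>x)\le e^{-L(x^2-o(1))}.$$
There are $O(e^L)$ indices $j$. A union bound over them and over a finite net of the unit sphere proves (a).

For (b), work in the Poisson model. The ball $\{V':\|V'-V\|<\epsilon\}$ is open and contains points of norm less than $\|V\|$. By (A.10) and the Gärtner–Ellis lower bound, there is $\epsilon'>0$ such that, uniformly in $j$,

$$P(\|V_j-V\|<\epsilon)\ge e^{-L(\|V\|^2-\epsilon')}.$$

The $V_j$ with $j$ a multiple of $6N$ are independent, and at least $ce^L$ of them have $t_j\in I'$. By Chernoff's bound, the assertion fails with probability at most $\exp(-n^{\epsilon''})$ for some $\epsilon''>0$. The Poisson sample size equals $n$ with probability at least $cn^{-1/2}$, and conditioning on that event proves (b). □

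### Proof of Theorem 2.1.

Let $b_n=k/\sqrt{\log n}$, which has index $1-\delta$. Relation (1.2) says that $k\Delta_n=o_p(k^{-1/2}b_n)$. Necessity therefore follows from Lemma A2(a).

For sufficiency take $\tau=0$, so that $R[Y]=R[g]+R^c[\hat e]$. By (A.4) and Hölder continuity, $(k\log n)^{1/2}\|R[g]\|_I\to0$. If $\delta<1/2$, Lemma A1 with $\beta>1/2$ finishes the proof. If $\delta\ge1/2$, we may take $\gamma\le1$, and then $v_n\le Cb_n^{1-\gamma}$. For small $\epsilon$ we have $n^\epsilon v_n^{1/2}=o(\sqrt{k/\log n})$, and Lemma A1 again applies. □

### Proof of Theorem 2.2.

If $\delta<1$, then $b_n=k^{3/2}r_n$ is regularly varying of index $\max\{(1-\delta)/2,\ 1-2\delta\}\in(0,1)$. Since $\rho_n(J)\le Cr_n$, necessity follows from Lemma A2(a). If $\delta=1$, the tail condition is automatic.

Now assume the tail condition. Then $\|R[\hat e]\|_I=o_p(r_n)$, by Lemma A1 or because $\hat e=0$. It remains to study $R[g+e]$.

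*Approximation of the weights.* For $t_j\le t<t_{j+1}$, put

$$y_i=(U_i-t_j)/h,\qquad \bar D_i(t)=\eta\,(\Pi T\varphi_j)(y_i).$$

By (A.1), (A.9) and integration by parts,

$$1-\frac1{f_n(t)}=-\int K'A_t+O(\eta^2)=\eta\int K\varphi_j+O(\eta N^{-1/2}).$$

The same two bounds give $\sup|T\varphi_j|\le C$.

Let $\omega_l$ be the variation of $K'$ on $[(l-4)/N,(l+3)/N]$, so that $\sum_l\omega_l^2\le C$. If $y_i$ and $y$ both lie in $\Lambda_l$, then (A.2) and (A.9) yield

$$|D_i-\eta(T\varphi_j)(y)|\le C\eta(N^{-1/2}+\omega_l).$$

Averaging over $y$ gives the same bound for $|D_i-\bar D_i|$. Each cell contains $(k/N)(1+o(1))$ of the $y_i$. Outside $(-1,1]$ only $O(k/N)$ of the $y_i$ have $D_i\ne0$. Consequently

$$\sum_i(D_i-\bar D_i)^2\le Ck\eta^2/N,\qquad \max_i|D_i-\bar D_i|\le C\eta . \tag{A.11}$$

*The two terms.* By the definition of $\chi_j$,
$$k^{-1}\sum_i\bar D_ie_i=\eta^2\sigma(t_j)\langle T\varphi_j,\chi_j\rangle .$$
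By (A.5) and (A.11), $R[e](t)$ differs from this by at most $C\eta^2(N^{-1/2}+\tau\eta)$, uniformly in $t$, with probability tending to one.

By (A.4) and the continuity of $g'$,

$$R[g](t)=hg'(t_j)\,k^{-1}\sum_i D_iy_i+o(h\eta)+O(1/k).$$

By (A.11), the Cauchy–Schwarz inequality and the cell counts,
$$k^{-1}\sum_i D_iy_i=\eta\langle T\varphi_j,\iota\rangle+O(\eta N^{-1/2}).$$
Since $1/k=o(\eta^2)$, with probability tending to one we have

$$\big|R[g+e](t)-\Phi_n(t_j,V_j)\big|\le Cr_nN^{-1/2}\qquad(t\in I,\ t_j\le t<t_{j+1}). \tag{A.12}$$

*Conclusion.* The functions $\Phi_n/r_n$ are uniformly equicontinuous on $J\times\{\|V\|\le2\}$. As $N$ is arbitrary, (A.12) and Lemma A3(a) give $\Delta_n(I)\le\rho_n(I)+o_p(r_n)$.

For the reverse inequality, it is enough to consider subsequences along which $\eta^2/r_n$ converges. Then $\Phi_n/r_n$ converges uniformly to a continuous function $\Phi$. Also $\rho_n/r_n$ tends to the supremum of $|\Phi|$ over $I\times\{\|V\|\le1\}$.

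Given $\epsilon>0$, for every large $N$ there are $t^*\in I$ and $V\in\mathcal H_N^2$, with $0<\|V\|<1$, such that $|\Phi(t^*,V)|$ is within $\epsilon$ of that supremum. By Lemma A3(b), with probability tending to one, some $(t_j,V_j)$ with $t_j\in I$ lies in any prescribed neighborhood of $(t^*,V)$. Now (A.12) at $t=t_j$ gives the lower bound. □

### Proof of Theorem 2.3.

In both parts necessity follows from Lemma A2(b), or is trivial when $\delta=1$. By (A.3), (A.4) and (A.5),

$$\|R[g]\|_I=O(k^{-1}+h\eta),\qquad \|R^c[e]\|_I=O_p(\eta^2),\qquad \|R^d[e]\|_I=O_p(\eta^{3/2}).$$

Let $b_n=\sqrt{k/\log n}$ in (a), and $b_n=kr_n^*$ in (b). Under $\mathrm{Tail}(b_n)$ we have $\|R[\hat e]\|_I=o_p(b_n/k)$, by Lemma A1 or because $\hat e=0$. This proves (a).

In (b), $r_n^*\asymp\eta^{3/2}$, and $h\eta=o(r_n^*)$ because $nh^5=o(\log n)$. So only $S(t)=\sum_i D_i^d(t)e_i$ matters. Put

$$u_n=\sigma_I(2Lk\eta\|\psi\|)^{1/2},\qquad \theta=\frac{1+\delta}{2\delta},\qquad \lambda_*=\sqrt2\,(\theta/3)^{3/4}.$$

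We have $\delta\ge1/5$, so $1\le\theta\le3$. Also
$$\log(n/h)\sim2\theta L,\qquad 1/(h\eta)=e^{L(\theta+o(1))},\qquad L\tau=o(u_n).$$
Thus (2.4) is equivalent to $\|S\|_I/u_n\to\lambda_*$ in probability. We shall use the identity

$$\min_{x>0}\,(x^2+\lambda^2/x)=3(\lambda^2/2)^{2/3}. \tag{A.13}$$

For $\lambda=\lambda_*$ this minimum equals $\theta$, and it is attained at $x=\sqrt{\theta/3}\le1$.

By (A.3) the runs $B_\nu(t)$ are disjoint, and

$$\sum_i D_i^d(t)^2=k\eta\|\psi\|\,Q(t)+O(1),\qquad Q(t):=\frac1{\eta\|\psi\|}\sum_\nu c_\nu^2|A_t(\zeta_\nu)|\le C .$$

*Upper bound.* Suppose $|t-t'|\le h\eta/N$. Since $L=o(k\eta)$, the end ranks of $B_\nu(t)$ and $B_\nu(t')$ differ by at most $Ck\eta/N$. Applying (A.5) to all runs of at most that length gives
$$|S(t)-S(t')|\le Cu_nN^{-1/2}$$
for all such pairs. It therefore suffices to bound $S$ on a grid of $e^{L(\theta+o(1))}$ points.

Fix $t$ and $x>0$. Each of the finitely many sums $\sum_\nu\pm c_\nu^2A_t(\zeta_\nu)$ has the form $k^{-1}\sum_i\phi(z_i)-\int\phi$, with $|\phi|\le\psi$ almost everywhere. Bernstein's inequality gives

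$$P(Q(t)>x)\le e^{-L(x^2-o(1))}.$$

On $\Omega_n\cap\{Q(t)\le x\}$, the same inequality applied conditionally gives

$$P_U(|S(t)|>\lambda u_n)\le e^{-L(\lambda^2/x-o(1))}.$$

Both bounds are uniform in $t\in I$. Let $\lambda>\lambda_*$, and divide the range $[0,C]$ of $Q(t)$ into finitely many short intervals. By (A.13), there is $\epsilon>0$ such that
$$P\big(\Omega_n\cap\{|S(t)|>\lambda u_n\}\big)\le e^{-L(\theta+\epsilon)}.$$
A union bound over the grid proves the upper bound.

*Lower bound.* Let $0<\lambda<\lambda_*$. By (A.13) we can choose $x\in(0,1)$ and $\epsilon\in(0,1)$ with

$$x^2+\frac{\lambda^2}{(1-\epsilon)^3x}<\theta . \tag{A.14}$$

Choose a compact interval $I'$ in the interior of $I$ on which $\sigma^2>(1-\epsilon)\sigma_I^2$. Apply Lemma A3(b) with $V=(\varphi,0)$, where $\varphi=x\Pi\psi/\|\psi\|$. By (A.9), for $t_j\le t<t_{j+1}$,

$$Q(t)\ge\langle\psi,\varphi_j\rangle/\|\psi\|-CN^{-1/2}.$$

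Moreover $\langle\psi,\varphi\rangle/\|\psi\|\to x$ as $N\to\infty$. Hence, for large $N$ and with probability tending to one, at least $e^{L(1-x^2)}$ multiples $j$ of $6N$ have $t_j\in I'$ and $Q\ge(1-\epsilon)x$ on $[t_j,t_{j+1})$. The set of all such $j$ depends on the design alone.

In each of these intervals take points at spacing $C'h\eta$. This gives at least $e^{L(\theta-x^2-o(1))}$ points. Take $C'$ large, and $N$ so large that $2/N$ is less than every gap between the $\zeta_\nu$. By (A.3), the sums $S(t)$ at the chosen points involve disjoint sets of observations. They are therefore independent given the design. Their conditional variances lie between $(1-\epsilon)^2\sigma_I^2k\eta\|\psi\|x$ and $Ck\eta$.

We use Kolmogorov's lower exponential bound (Ledoux and Talagrand (1991), Lemma 8.1). Consider a sum of independent centered variables bounded by $B$, with total variance $s^2$. If $y\to\infty$ and $yB/s\to0$, the sum exceeds $ys$ with probability at least $e^{-y^2(1+o(1))/2}$.

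Here $yB/s=O(\tau\eta^{1/2})\to0$. So at each chosen point,

$$P_U(S(t)>\lambda u_n)\ge\exp\Big\{-\frac{L\lambda^2}{(1-\epsilon)^3x}\Big\}.$$

By (A.14) the sum of these probabilities tends to infinity. By conditional independence, $P(\|S\|_I>\lambda u_n)\to1$. □

### Proof of Theorem 3.1.

Let $b_n=\sqrt{k\log n}$, which has index $\beta=(1-\delta)/2$. If (3.1) holds on $J$, then $P(\|M_n-g\|_J>Cb_n/k)\to0$. Necessity follows from Lemma A2(c). The assertion about $W_n$ follows from the one about $M_n$ and Theorem 2.1.

Assume now $\mathrm{Tail}(b_n)$. Take $\tau=k^{1/2}n^{-\kappa}$, where $\kappa>0$ is small, and put

$$Z(t)=\frac{k^{1/2}M_n[e](t)}{\sigma(t)\|K\|}.$$

*The bias.* For $|z_i|\le2$,
$$g(U_i)=g(t)+hg'(t)(z_i+x_i)+O(h\eta+h^2).$$
Evaluating the Riemann sums gives
$$\|M_n[g]-g\|_I=O(k^{-1}+h\eta+h^2)=o((kL)^{-1/2}).$$

*The limit law for $Z$.* Condition on a design in $\Omega_n$. Let $\xi_1,\dots,\xi_n$ be the $e_i$, standardized to unit variance and listed in increasing order of $U_i$. Use independent random signs where $U_i\notin J$.

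By (S) and Hölder continuity, $E_Ue_i^2=\sigma^2(t)(1+O(n^{-c}))$ whenever $|z_i|\le2$. The function $M_n[e]$ is constant between design points. Applying (A.5) at those points shows that, uniformly on $I$,

$$Z(t)=\|K\|^{-1}k^{-1/2}\sum_iK\Big(\frac{i-nG_n(t)}k\Big)\xi_i+o_p(L^{-1/2}).$$

We use the theorem of Sakhanenko (1985). For $q>2$, independent centered variables $\xi_i$ can be constructed together with independent centered normal variables $\xi_i^*$ of the same variances so that

$$E\max_{l\le n}\Big|\sum_{i\le l}(\xi_i-\xi_i^*)\Big|^q\le C_q\sum_{i\le n} E|\xi_i|^q .$$

By summation by parts, replacing $\xi_i$ with $\xi_i^*$ changes $Z$ by $O_p(n^{1/q-\kappa})$. This is $o_p(L^{-1/2})$ for large $q$.

Write $\xi_i^*=k^{1/2}[\mathbb B(i/k)-\mathbb B((i-1)/k)]$ for a Brownian motion $\mathbb B$, and put

$$\Xi(s)=\|K\|^{-1}\int K(y-s)\,d\mathbb B(y).$$

The increments of $\mathbb B$ over distances $O(1/k)$ in $[0,1/h]$ are uniformly $O_p(\eta)$. So integration by parts shows that $\|Z\|_I$ equals, up to $o_p(L^{-1/2})$, the supremum of $|\Xi|$ over an interval of length $(|I|/h)(1+o(1))$.

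The process $\Xi$ is stationary and Gaussian. Its covariance vanishes for $|s|>2$ and equals $1-\lambda_2s^2/2+o(s^2)$ near zero, where $\lambda_2=\|K'\|^2/\|K\|^2$. For such a process, with $\ell=(2\log\Theta)^{1/2}$ and $\Theta\to\infty$,

$$P\Big\{\ell\Big(\sup_{[0,\Theta]}|\Xi|-\ell\Big)-\log\frac{\lambda_2^{1/2}}{2\pi}\le x\Big\}\to e^{-2e^{-x}}$$

(Bickel and Rosenblatt (1973), Appendix). Hence $\ell_n(\|Z\|_I-d_n)$ has the limit in (3.1).

*The large observations.* Let $\mathcal T$ be the set of $t\in I$ within $2h$ of some $U_i$ with $|Y_i|>\tau$. Off $\mathcal T$, only the centering terms of $\hat e$ contribute to $M_n[\hat e]$. There, for small $\kappa$,
$$M_n[\hat e]=O(\tau^{-1-\gamma})=o((kL)^{-1/2}).$$
On all of $I$, Lemma A1 with $v_n=O(\tau^{-\gamma})$ gives $k^{1/2}\|M_n[\hat e]\|_I=o_p(L^{1/2})$. Since $d_n\sim(2L)^{1/2}$, it now suffices to show that

$$P\big(\sup_{\mathcal T}|Z|>L^{1/2}\big)\to0. \tag{A.15}$$

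Fix $i$. By summation by parts, the supremum of $|Z(t)|$ over $t\in I$ with $|t-U_i|\le2h$ is at most $Ck^{-1/2}(\tau+\Sigma)$. Here $\Sigma$ is the largest absolute partial sum of the $O(k)$ ordered variables $e_l$ with $l\ne i$ and $|U_l-U_i|\le4h$.

Condition on the design and on $Y_i$. By the maximal form of Bernstein's inequality, this supremum exceeds $L^{1/2}$ with probability at most $n^{-c_0}$. The constant $c_0>0$ does not depend on $\kappa$, because $\tau(L/k)^{1/2}\to0$.

The bound preceding (A.6) gives $nP(|Y|>\tau,\ U\in J)\le n^{\kappa/\beta+o(1)}$. Taking $\kappa<c_0\beta$ and summing over $i$ proves (A.15). □
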